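\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{\bar{\bm{x}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Optimal Number of Measurements for the\\ Difference-of-Convex Elastic Net at Large Amplitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference-of-convex Elastic Net (DCEN) of Yu and Huang uses the penalty $\gamma(\|\bm{x}\|_1-\alpha\|\bm{x}\|_2)+(1-\gamma)\|\bm{x}\|_2^2$. Its guarantees for $s$-sparse signals in $\R^n$ of norm at most $R$ restrict the effective amplitude $\kappa=2(1-\gamma)R/\gamma-\alpha$. This work studies how many noiseless measurements are needed once $\kappa\ge\sqrt{s}$. The sensing matrix may be drawn from any distribution, and each signal has to be recovered with probability $1/2$. For $s\le\kappa^2\le n/4$, every design needs at least a constant times $\kappa^2\ln(e\min\{s,n/\kappa^2\})$ rows, and this order is attained if also $\kappa^2\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. The problem is further solved for signals with prescribed magnitudes and unknown positions and signs. If $\gamma\bm{w}$ is the gradient of the penalty on the support and $sn^{\varepsilon}\le\|\bm{w}\|_2^2\le n^{1-\varepsilon}$, then the optimal number of rows has the order of the squared Lorentz norm $\|\bm{w}\|_{2,1}^2$. For flat signals in this range, Gaussian matrices lose a factor of order $\ln n$. The lower bounds combine Riesz products with a Chebyshev filter, and the matching designs use hashing by a prefix code. All results include the classical Elastic Net.
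\end{abstract}

\section{Introduction}
Basis Pursuit recovers every $s$-sparse vector in $\R^n$ from $O(s\ln(en/s))$ well-chosen linear measurements, whatever the size of its entries~\cite{crt,donoho}. Two familiar modifications address correlated columns. The Elastic Net~\cite{zou} adds a quadratic term to obtain a grouping effect, and the $\ell_1-\alpha\ell_2$ model~\cite{yin,lou} subtracts a Euclidean norm to promote sparsity. Yu and Huang~\cite{yu} combined them in the penalty
\begin{equation*}
r(\bm{x})=\gamma\bigl(\|\bm{x}\|_1-\alpha\|\bm{x}\|_2\bigr)+(1-\gamma)\|\bm{x}\|_2^2 ,
\end{equation*}
and studied the constrained model (CDCEN)
\begin{equation}\label{eq:cdcen}
\min_{\bm{x}\in\R^n} r(\bm{x})\quad\text{s.t.}\quad \bm{A}\bm{x}=\bm{A}\xb
\end{equation}
together with the unconstrained model (DCEN)
\begin{equation}\label{eq:dcen}
\min_{\bm{x}\in\R^n}\tfrac12\|\bm{A}\bm{x}-\bm{b}\|_2^2+\lambda r(\bm{x}).
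\end{equation}
Here $\bm{A}\in\R^{m\times n}$ and $\xb$ is the signal. We fix $\gamma\in(0,1)$ and $\alpha\in[0,1)$, so that the Elastic Net is the case $\alpha=0$.

The penalty is not homogeneous, and recovery therefore depends on the size of the signal. The guarantees in~\cite{yu} assume $\|\xb\|_2\le R$, and their conditions can be expressed through
\begin{equation*}
\kappa=\mu R-\alpha,\qquad \mu=2(1-\gamma)/\gamma .
\end{equation*}
The condition $\gamma\ge 2R/(2R+\sqrt{s})$ of the oracle inequality reads $\kappa+\alpha\le\sqrt{s}$. The restricted isometry theorem, with its decay exponent equal to zero, requires $\kappa<\sqrt{s}$ as well. We ask how far any assumption on $\bm{A}$ can relax this restriction, and how many measurements a larger $\kappa$ costs.

Earlier work on this dependence concerns the Elastic Net. Lai and Yin~\cite{lai} gave a null space characterization and restricted isometry conditions under a bound on $\|\xb\|_\infty$. Ahsen, Challapalli and Vidyasagar~\cite{ahsen} showed that robust recovery with no amplitude bound forces $m\ge n/4$. For Gaussian matrices, Bruer, Tropp, Cevher and Becker~\cite{bruer} quantified the cost of the quadratic term through the statistical dimension~\cite{almt}. The bound $\Omega(s\ln(n/s))$ of Do Ba, Indyk, Price and Woodruff~\cite{doba} for stable recovery holds for all designs, but it does not grow with the amplitude.

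For arbitrary matrices and $s\le\kappa^2\le n/4$, classical tools give two estimates. A trace argument of Welch type~\cite{welch} shows that order $\kappa^2$ rows are necessary. The theorem of Kashin, Garnaev and Gluskin~\cite{kashin,gg} shows that order $\kappa^2\ln(en/\kappa^2)$ rows suffice. To our knowledge this logarithmic gap has not been closed when $\kappa^2/s$ is a power of $n$, even for $\alpha=0$. A similar gap for Gelfand widths in $\ell_q$, $q>2$, is noted in~\cite{fpru}. The underlying question is how well a subspace can approximate the signed permutations of one sparse vector in $\ell_\infty$. For $s=1$ this is the problem of perturbed identity matrices studied by Alon~\cite{alon}. Malykhin and Ryutin~\cite{malykhin} treat related averaged widths in $\ell_q$ with $q\le2$.

We say that $\bm{A}$ \emph{recovers} $\xb$ if $\xb$ is the unique global solution of \eqref{eq:cdcen}. For $\mathcal{X}\subseteq\R^n$, let $m^*(\mathcal{X})$ be the least $m$ for which some random $m\times n$ matrix recovers each $\xb\in\mathcal{X}$ with probability at least $1/2$. Stacking $\lceil\log_2(1/\delta)\rceil$ independent copies raises this probability to $1-\delta$. Two signal classes are considered:
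\begin{itemize}
\item the class $\mathcal{B}_{s,R}=\{\bm{x}:\|\bm{x}\|_0\le s,\ \|\bm{x}\|_2\le R\}$ used in~\cite{yu};
\item the set $\mathcal{O}(\xb)$ of signed permutations of a given $\xb$.
\end{itemize}
For $\xb\ne\bm{0}$ and $\bm{y}\in\R^n$, put
\begin{equation*}
\kappa(\xb)=\mu\|\xb\|_2-\alpha,\qquad \bm{u}(\xb)=\kappa(\xb)\frac{\xb}{\|\xb\|_2},\qquad \bm{w}(\xb)=\sign(\xb)+\bm{u}(\xb),\qquad \|\bm{y}\|_{2,1}=\sum_{l=1}^n\frac{y_l^*}{\sqrt{l}},
\end{equation*}
where $y_1^*\ge y_2^*\ge\cdots$ are the sorted magnitudes of $\bm{y}$. The symbol $\asymp_\varepsilon$ denotes equality up to factors depending only on $\varepsilon\in(0,1]$, and $c,C$ denote positive absolute constants. Our contributions are the following.
\begin{enumerate}
\item[(i)] If $\max\{s,n^{\varepsilon}\}\le\kappa^2\le n/4$, then
\begin{equation*}
m^*(\mathcal{B}_{s,R})\asymp_\varepsilon\kappa^2\ln\bigl(e\min\{s,n/\kappa^2\}\bigr).
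\end{equation*}
The lower bound holds with an absolute constant whenever $s\le\kappa^2\le n/4$ (Theorem~\ref{thm:ball}). Thus neither classical estimate is sharp in general.
\item[(ii)] Let $\|\xb\|_0=s$, $\kappa(\xb)\ge0$ and $\bm{w}=\bm{w}(\xb)$. If $sn^{\varepsilon}\le\|\bm{w}\|_2^2\le n^{1-\varepsilon}$, then
\begin{equation*}
m^*(\mathcal{O}(\xb))\asymp_\varepsilon\|\bm{w}\|_{2,1}^2 .
\end{equation*}
An interpolated norm gives the order up to $\|\bm{w}\|_2^2=n$ (Theorem~\ref{thm:orbit}).
\item[(iii)] The lower bounds remain true if the signal only has to be a local solution of \eqref{eq:cdcen}, or a limit of stationary points of \eqref{eq:dcen}. In particular, they cover limits of the points computed by the DC algorithm of~\cite{yu}.
\end{enumerate}

Section~\ref{sec:cond} reduces recovery to the existence of dual certificates. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:design} constructs the sensing matrices. The two are matched in Section~\ref{sec:opt}, and Section~\ref{sec:conclusion} lists the regimes that remain open.

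\section{Recovery conditions for CDCEN}\label{sec:cond}
This section gives one necessary and one sufficient condition for recovery, and introduces the norms used later.

\subsection{Dual certificates}
\begin{definition}
A vector $\bm{v}$ is a \emph{certificate} of $\bm{w}$ if $v_j=w_j$ on $\supp(\bm{w})$ and $|v_j|\le1$ elsewhere. A subspace of $\R^n$ is \emph{admissible} for $\bm{w}$ if it contains a certificate of a uniformly random signed permutation of $\bm{w}$ with probability at least $1/2$.
\end{definition}

\begin{lemma}\label{lem:cert}
Let $\xb\neq\bm{0}$ with $\|\xb\|_0\le s$, and let $L$ be the row space of $\bm{A}$.
\begin{enumerate}
\item[(a)] If $\xb$ is a local solution of \eqref{eq:cdcen}, or a limit of stationary points of \eqref{eq:dcen} for some sequence of data $\bm{b}$ and parameters $\lambda>0$, then $L$ contains a certificate of $\bm{w}(\xb)$.
\item[(b)] Let $\bm{u}(\xb)=\bm{y}+\bm{z}$, where $\bm{y}=\bm{0}$ if $\kappa(\xb)<0$, and let $N\ge\max\{s,\|\bm{z}\|_2^2\}$. Suppose that $\|\bm{v}-\bm{y}\|_\infty\le1/2$ for some $\bm{v}\in L$ and that
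\begin{equation}\label{eq:section}
\|\bm{h}\|_1>6\sqrt{N}\,\|\bm{h}\|_2\quad\text{for all }\bm{h}\in\ker(\bm{A})\setminus\{\bm{0}\}.
\end{equation}
Then $\bm{A}$ recovers $\xb$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r(\bm{x})/\gamma=\|\bm{x}\|_1+\varphi(\|\bm{x}\|_2)$ with the convex function $\varphi(t)=\mu t^2/2-\alpha t$. The second summand has gradient $\bm{u}(\bm{x})$ at $\bm{x}\ne\bm{0}$.

(a) At a local solution, the directional derivatives along $\ker(\bm{A})$ are nonnegative. Hence $\xb$ minimizes the convex function $\|\bm{x}\|_1+\ip{\bm{u}(\xb)}{\bm{x}}$ on the feasible set, and $L$ meets $\partial\|\cdot\|_1(\xb)+\bm{u}(\xb)$. This is the set of certificates of $\bm{w}(\xb)$. At a stationary point $\bm{x}\ne\bm{0}$ of \eqref{eq:dcen}, the vector $\bm{A}^\top(\bm{b}-\bm{A}\bm{x})/(\lambda\gamma)\in L$ lies in $\partial\|\cdot\|_1(\bm{x})+\bm{u}(\bm{x})$. These vectors stay bounded as $\bm{x}\to\xb$, and any limit point is a certificate.

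(b) Let $\bm{h}\in\ker(\bm{A})\setminus\{\bm{0}\}$. The triangle inequality and the convexity of $\varphi$ give
\begin{equation*}
\frac{r(\xb+\bm{h})-r(\xb)}{\gamma}\ge\|\bm{h}\|_1-2\sqrt{s}\|\bm{h}\|_2+\kappa(\xb)\bigl(\|\xb+\bm{h}\|_2-\|\xb\|_2\bigr).
\end{equation*}
If $\kappa(\xb)\ge0$, the last term is at least $\ip{\bm{u}(\xb)}{\bm{h}}=\ip{\bm{y}-\bm{v}}{\bm{h}}+\ip{\bm{z}}{\bm{h}}$. If $\kappa(\xb)<0$, it is at least $-\|\bm{z}\|_2\|\bm{h}\|_2$. In both cases the right-hand side is at least $\frac12\|\bm{h}\|_1-3\sqrt{N}\|\bm{h}\|_2>0$.
\end{proof}

By the Kashin--Garnaev--Gluskin theorem~\cite{kashin,gg} (see also \cite[Theorem~1.1]{fpru}), for every $m<n$ there is an $m\times n$ matrix on whose kernel $\|\bm{h}\|_2\le C\sqrt{\ln(en/m)/m}\,\|\bm{h}\|_1$. Using the identity matrix when $m\ge n$, we obtain the following form.
\begin{lemma}[\cite{kashin,gg}]\label{lem:kgg}
For $1\le N\le n$, some matrix with at most $CN\ln(en/N)$ rows satisfies \eqref{eq:section}.
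\end{lemma}

\subsection{An interpolated Lorentz norm}
Let $H_s=\sum_{l\le s}1/l$. For $\tau\ge1$, define the norm
\begin{equation*}
\|\bm{w}\|_{[\tau]}=\min_{\bm{w}=\bm{y}+\bm{z}}\bigl(\|\bm{y}\|_{2,1}+\sqrt{\tau}\,\|\bm{z}\|_2\bigr).
\end{equation*}
\begin{lemma}\label{lem:norm}
Let $\|\bm{w}\|_0\le s$ and $\tau\ge1$. Then
\begin{enumerate}
\item[(a)] $\|\bm{w}\|_2\le\|\bm{w}\|_{[\tau]}\le\sqrt{\tau}\,\|\bm{w}\|_2$;
\item[(b)] $\min\{1,\sqrt{\tau/H_s}\}\,\|\bm{w}\|_{2,1}\le\|\bm{w}\|_{[\tau]}\le\|\bm{w}\|_{2,1}$;
\item[(c)] there are $\xi_1,\dots,\xi_s$ with $0\le\xi_l\le l^{-1/2}$, $\sum_l\xi_l^2\le\tau/4$ and $\sum_l\xi_lw_l^*\ge\frac12\|\bm{w}\|_{[\tau]}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bounds in (a) and (b) are immediate. Since $\sqrt{l}\,y_l^*\le\|\bm{y}\|_{2,1}$, one has $\|\bm{y}\|_2^2=\sum_l(\sqrt{l}\,y_l^*)(y_l^*/\sqrt{l})\le\|\bm{y}\|_{2,1}^2$, which gives (a). For (b), restrict $\bm{y}$ and $\bm{z}$ to $\supp(\bm{w})$ and use $\|\bm{z}\|_{2,1}\le\sqrt{H_s}\|\bm{z}\|_2$.

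For (c), choose $\bm{f}$ with $\ip{\bm{f}}{\bm{w}}=\|\bm{w}\|_{[\tau]}$ and $\ip{\bm{f}}{\bm{y}}\le\|\bm{y}\|_{[\tau]}$ for all $\bm{y}$. Then $\|\bm{f}\|_2\le\sqrt{\tau}$. Testing with the signs of the $l$ largest entries of $\bm{f}$ gives $lf_l^*\le\sum_{i\le l}i^{-1/2}\le2\sqrt{l}$. By the rearrangement inequality, $\xi_l=f_l^*/2$ has the required properties.
\end{proof}

\section{Lower bound for arbitrary sensing matrices}\label{sec:lower}
Throughout this section, $L\subseteq\R^n$ is a subspace of dimension at most $m$, where $m\ge1$, and $\bm{P}$ is the orthogonal projector onto $L$. For matrices, $\ip{\cdot}{\cdot}$ is the trace inner product.

Every $\bm{v}\in L$ satisfies $v_i=\ip{\bm{P}\bm{e}_i}{\bm{v}}$. A signed sum of the large entries of a certificate, with coefficients $\xi_l$, is therefore its inner product with a random sum of rows of $\bm{P}$. That sum has expected $\ell_1$ norm at most $\sqrt{m}\|\bm{\xi}\|_2$, which leads only to the trace bound. We replace the sum by a Riesz product, the classical test function for lacunary series~\cite{zygmund}. It has the same linear part, and its expected $\ell_1$ norm is $O(\sqrt{m})$ as soon as $\xi_l\le l^{-1/2}$. Its higher-order terms must be almost orthogonal to $L$, which can fail when $\bm{A}$ has coherent columns. The next two lemmas remove this obstacle with no assumption on $\bm{A}$.

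\subsection{A Chebyshev filter}
For an integer $B\ge1$, let $\mathcal{Y}_B$ be the compact convex set of symmetric positive semidefinite $n\times n$ matrices $\bm{Y}$ with $\sum_j|Y_{ij}|\le1$ and $|Y_{ij}|\le1/B$ for all $i,j$.

\begin{lemma}\label{lem:filter}
For integers $k,B\ge1$, there is a random pair $(\bm{Q},\bm{D})$ of $n\times n$ matrices, taking finitely many values, with the following properties:
\begin{enumerate}
\item[(a)] $\bm{v}=\bm{Q}\bm{v}+\bm{D}\bm{v}$ for all $\bm{v}\in L$;
\item[(b)] $\bm{Q}$ has rank at most $m$ and spectral norm at most $1$;
\item[(c)] $\sum_j|D_{ij}|\le6^k$ and $|D_{ij}|\le6^k/B$ for all $i,j$;
\item[(d)] the matrix $\bm{\Gamma}=\E\,\bm{Q}^\top\bm{Q}$ satisfies $\ip{\bm{\Gamma}}{\bm{Y}}\le m/k^2$ for all $\bm{Y}\in\mathcal{Y}_B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be the polynomial of degree $k$, familiar from semi-iterative regularization~\cite{engl}, with
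\begin{equation*}
q(\sin^2\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}.
\end{equation*}
Then $q(0)=1$, and on $[0,1]$ we have $|q(t)|\le1$ and $tq(t)^2\le(2k+1)^{-2}$. In terms of Chebyshev polynomials, $q(z^2)=(-1)^kT_{2k+1}(z)/((2k+1)z)$. By the three-term recurrence, the absolute values of the coefficients of $T_d$ sum to at most $(1+\sqrt2)^d$. The corresponding sum for $q$ is thus at most $(1+\sqrt2)^{2k+1}/3\le6^k$.

Let $\bm{Y}\in\mathcal{Y}_B$. Its spectrum lies in $[0,1]$. Let $\bm{\Pi}$ be the orthogonal projector onto $q(\bm{Y})L$, and set
\begin{equation*}
\bm{Q}_{\bm{Y}}=\bm{\Pi}\,q(\bm{Y}),\qquad \bm{D}_{\bm{Y}}=\bm{I}-q(\bm{Y}).
\end{equation*}
This pair satisfies (a) and (b). It satisfies (c) because $1-q$ has no constant term and every positive power of $\bm{Y}$ lies in $\mathcal{Y}_B$. Moreover,
\begin{equation*}
\ip{\bm{Q}_{\bm{Y}}^\top\bm{Q}_{\bm{Y}}}{\bm{Y}}=\tr\bigl(\bm{\Pi}\,\bm{Y}q(\bm{Y})^2\bigr)\le m/(2k+1)^2 .
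\end{equation*}
Let $\mathcal{G}$ be the convex hull of the matrices $\bm{Q}_{\bm{Y}}^\top\bm{Q}_{\bm{Y}}$. The minimax theorem for a bilinear form on two convex sets, one of them compact~\cite{sion}, gives
\begin{equation*}
\inf_{\bm{\Gamma}\in\mathcal{G}}\max_{\bm{Y}\in\mathcal{Y}_B}\ip{\bm{\Gamma}}{\bm{Y}}=\max_{\bm{Y}\in\mathcal{Y}_B}\inf_{\bm{\Gamma}\in\mathcal{G}}\ip{\bm{\Gamma}}{\bm{Y}}\le\frac{m}{(2k+1)^2}<\frac{m}{k^2}.
\end{equation*}
Hence a finite mixture of the pairs $(\bm{Q}_{\bm{Y}},\bm{D}_{\bm{Y}})$ satisfies (d).
\end{proof}

Property (b) implies $\bm{0}\preceq\bm{\Gamma}\preceq\bm{I}$ and $\tr\bm{\Gamma}\le m$. It also implies $\sum_j|Q_{jj}|\le m$, since this sum is bounded by the nuclear norm.

\begin{lemma}\label{lem:weights}
Let $\bm{\Gamma}$ be as in Lemma~\ref{lem:filter}, and assume $n\ge Be^km$. There is a positive vector $\bm{\nu}$ with $\|\bm{\nu}\|_1\le4\sqrt{m}$ such that the numbers $\phi_{ij}=\Gamma_{ij}/(n\nu_i\nu_j)$ satisfy $\phi_{ii}\le1$ and
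\begin{equation}\label{eq:higher}
\sum_{d\ge2}\frac{k^d}{d!}\sum_{i,j}P_{ij}\nu_i\nu_j\phi_{ij}^d\le\frac{2m}{n}.
\end{equation}
\end{lemma}
\begin{proof}
Run through the unordered pairs $\{i,j\}$, with $i=j$ allowed, in nonincreasing order of $|\Gamma_{ij}|$. Mark a pair if each of its indices lies in fewer than $B$ of the pairs marked so far. If $i$ ends up in exactly $B$ marked pairs, let $\rho_i$ be the least $|\Gamma_{ij}|$ among them, and otherwise let $\rho_i=0$. Every unmarked pair then satisfies $|\Gamma_{ij}|\le\max\{\rho_i,\rho_j\}$.

Put $Z_{ij}=\sign(\Gamma_{ij})/B$ on marked pairs and $Z_{ij}=0$ elsewhere. The matrix $\bm{Z}$ is symmetric, with absolute row sums at most $1$ and entries bounded by $1/B$. Thus $\bm{Z}^2\in\mathcal{Y}_B$, and the Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_i\rho_i\le\ip{\bm{\Gamma}}{\bm{Z}}\le(\tr\bm{\Gamma})^{1/2}\ip{\bm{\Gamma}}{\bm{Z}^2}^{1/2}\le m/k .
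\end{equation*}
Define $\beta_i=m/n+P_{ii}+\Gamma_{ii}+k\rho_i$ and $\nu_i=\beta_i/\sqrt{m}$. Then $\|\bm{\nu}\|_1\le4\sqrt{m}$ and
\begin{equation}\label{eq:phi}
|\phi_{ij}|=\frac{m}{n}\,\frac{|\Gamma_{ij}|}{\beta_i\beta_j}\le\frac{|\Gamma_{ij}|}{\max\{\beta_i,\beta_j\}}.
\end{equation}
In particular $\phi_{ii}\le1$ and $P_{ii}\phi_{ii}\le m/n$, and $k|\phi_{ij}|\le1$ on unmarked pairs.

Now consider the matrix with entries
\begin{equation*}
Y_{ij}=\frac{P_{ij}}{2k^2}\sum_{d\ge2}\frac{k^d}{d!}\phi_{ij}^{d-1},\qquad\text{so that}\qquad |Y_{ij}|\le\tfrac14|P_{ij}|\,|\phi_{ij}|\,e^{k|\phi_{ij}|}.
\end{equation*}
It is positive semidefinite by the Schur product theorem. Its diagonal entries are at most $e^km/(4n)\le1/(4B)$, so the same bound holds for the absolute values of all its entries. The marked pairs therefore contribute at most $1/4$ to each absolute row sum. By \eqref{eq:phi}, $\bm{P}^2=\bm{P}$ and $\bm{\Gamma}^2\preceq\bm{\Gamma}$, the unmarked pairs contribute to row $i$ at most
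\begin{equation*}
\frac{e}{4\beta_i}\sum_j|P_{ij}||\Gamma_{ij}|\le\frac{e\sqrt{P_{ii}\Gamma_{ii}}}{4\beta_i}\le\frac e4 .
\end{equation*}
Hence $\bm{Y}\in\mathcal{Y}_B$. The left-hand side of \eqref{eq:higher} equals $2k^2\ip{\bm{\Gamma}}{\bm{Y}}/n$, and a second application of Lemma~\ref{lem:filter}(d) finishes the proof.
\end{proof}

\subsection{Riesz products and the measurement bound}
\begin{proposition}\label{prop:core}
Let $k\ge1$ be an integer with $n\ge8\cdot17^km$. Let $\|\bm{w}\|_0=s\le n/2$ and $\|\bm{w}\|_2^2\le n$, and suppose that $L$ is admissible for $\bm{w}$. If $0\le\xi_l\le l^{-1/2}$ and $\sum_{l\le s}\xi_l^2\le k$, then
\begin{equation*}
J:=\sum_{l=1}^s\xi_lw_l^*\le248\sqrt{m}+36\cdot6^k\sqrt{s}.
\end{equation*}
\end{proposition}
\begin{proof}
Apply Lemmas~\ref{lem:filter} and~\ref{lem:weights} with $B=8\cdot6^k$, which is allowed because $6e<17$. Note that $\sum_lw_l^*\le\sqrt{s}\|\bm{w}\|_2\le n$ and $\sum_l\xi_l\le2\sqrt{s}$.

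\textbf{Step 1: A random certificate.}
For $l=1,\dots,s$, draw a uniform index $i_l\in\{1,\dots,n\}$, a uniform sign $\sigma_l$ and a copy $(\bm{Q}_l,\bm{D}_l)$ of $(\bm{Q},\bm{D})$, all independently. Call these the primary variables. Define distinct indices $j_1,\dots,j_s$ in turn. If $i_l\notin\{j_1,\dots,j_{l-1}\}$, put $j_l=i_l$. Otherwise draw $j_l$ uniformly from the unused indices, with fresh randomness. Then $\sum_l\sigma_lw_l^*\bm{e}_{j_l}$ is a uniformly random signed permutation of $\bm{w}$. Let $\bm{v}\in L$ be a certificate of it if there is one, and let $\bm{v}=\bm{0}$ otherwise. In either case,
\begin{equation*}
|v_j|\le1+\sum_lw_l^*\mathbf{1}[j=j_l],\qquad \|\bm{v}\|_2^2\le2n .
\end{equation*}

Let $\bm{f}$ be a nonnegative vector that depends only on the primary variables. Given these variables and $j_1,\dots,j_{l-1}$, either $j_l=i_l$ or $j_l$ is uniform on at least $n/2$ indices. Hence $\E f_{j_l}\le\E f_{i_l}+2\,\E\|\bm{f}\|_1/n$, and so
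\begin{equation}\label{eq:pair}
\E\ip{\bm{f}}{|\bm{v}|}\le3\,\E\|\bm{f}\|_1+\sum_lw_l^*\,\E f_{i_l}.
\end{equation}

\textbf{Step 2: The linear part.}
Admissibility gives $\E\,\sigma_lv_{j_l}\ge w_l^*/2$. The indices $i_l$ and $j_l$ differ only if $i_l=j_{l'}$ for some $l'<l$. For each $l'$ this event has probability $1/n$, and on it $|v_{i_l}-v_{j_l}|\le2w_{l'}^*$. Therefore $\E\,\sigma_lv_{i_l}\ge w_l^*/2-2$.

Let $\bm{g}_l$ be row $i_l$ of $\bm{Q}_l$, viewed as a column vector. Then $\E\,\bm{g}_l\bm{g}_l^\top=\bm{\Gamma}/n$ and $v_{i_l}=\ip{\bm{g}_l}{\bm{v}}+(\bm{D}_l\bm{v})_{i_l}$. Let $\bm{f}$ consist of the absolute values of row $i_l$ of $\bm{D}_l$. By Lemma~\ref{lem:filter}(c), we have $\|\bm{f}\|_1\le6^k$ and $f_{i_l}\le1/8$. By independence, $\E f_{i_{l'}}\le6^k/n$ for $l'\ne l$. Thus \eqref{eq:pair} gives $\E|(\bm{D}_l\bm{v})_{i_l}|\le4\cdot6^k+w_l^*/8$. For $\bm{g}=\sum_l\xi_l\sigma_l\bm{g}_l$, it follows that
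\begin{equation}\label{eq:linear}
\E\ip{\bm{g}}{\bm{v}}\ge\tfrac38J-(2+4\cdot6^k)\,2\sqrt{s}\ge\tfrac38J-9\cdot6^k\sqrt{s}.
\end{equation}

\textbf{Step 3: The Riesz product.}
Define $\bm{h}$ and $\bm{\eta}$ by
\begin{equation*}
h_j=\nu_j\prod_{l=1}^sF_{lj},\qquad F_{lj}=1+\frac{\xi_l\sigma_lg_{lj}}{\nu_j},\qquad \bm{h}=\bm{\nu}+\bm{g}+\bm{\eta},
\end{equation*}
where $g_{lj}$ is entry $j$ of $\bm{g}_l$. Averaging over $\sigma_l$ gives $\E|F_{lj}|=1+\E(\xi_l|g_{lj}|/\nu_j-1)_+\ge1$. For $a\ge0$,
\begin{equation*}
\sum_{l\ge1}(al^{-1/2}-1)_+\le\int_0^{a^2}(at^{-1/2}-1)\,dt=a^2 .
\end{equation*}
The $\bm{g}_l$ are identically distributed, so $\prod_l\E|F_{lj}|\le\exp(\E g_{1j}^2/\nu_j^2)=\exp(\phi_{jj})\le e$. The same bound holds with one factor omitted. By independence, $\E\|\bm{h}\|_1\le e\|\bm{\nu}\|_1$, and conditioning on $i_l$ gives
\begin{equation*}
\E|h_{i_l}|\le\frac en\sum_j\bigl(\nu_j+\xi_l\,\E|Q_{jj}|\bigr)\le\frac en\bigl(\|\bm{\nu}\|_1+\xi_lm\bigr).
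\end{equation*}
Applying \eqref{eq:pair} to $\bm{f}=|\bm{h}|+\bm{\nu}$, we obtain
\begin{equation}\label{eq:riesz}
\E\ip{\bm{h}-\bm{\nu}}{\bm{v}}\le4(e+1)\|\bm{\nu}\|_1+\frac{em}{n}J\le60\sqrt{m}+\tfrac18J .
\end{equation}

\textbf{Step 4: The higher-order terms.}
We have $\eta_j=\nu_j\sum_{|\mathcal{T}|\ge2}\prod_{l\in\mathcal{T}}(\xi_l\sigma_lg_{lj}/\nu_j)$, where $\mathcal{T}\subseteq\{1,\dots,s\}$. Products of signs over different sets are orthogonal, so
\begin{equation*}
\E\|\bm{P}\bm{\eta}\|_2^2=\sum_{d\ge2}\Bigl(\sum_{|\mathcal{T}|=d}\prod_{l\in\mathcal{T}}\xi_l^2\Bigr)\sum_{i,j}P_{ij}\nu_i\nu_j\phi_{ij}^d .
\end{equation*}
The bracket is at most $k^d/d!$, and each sum over $i,j$ is nonnegative by the Schur product theorem. Hence \eqref{eq:higher} gives $\E\|\bm{P}\bm{\eta}\|_2^2\le2m/n$. Since $\bm{v}\in L$ and $\|\bm{v}\|_2^2\le2n$, we get $\E|\ip{\bm{\eta}}{\bm{v}}|\le2\sqrt{m}$. Together with \eqref{eq:linear}, \eqref{eq:riesz} and $\bm{g}=\bm{h}-\bm{\nu}-\bm{\eta}$, this yields $J/4\le62\sqrt{m}+9\cdot6^k\sqrt{s}$.
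\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\|\xb\|_0=s\ge1$, $\kappa(\xb)\ge0$, $\bm{w}=\bm{w}(\xb)$ and $K=\|\bm{w}\|_2^2\le n$. Then
\begin{equation*}
m^*(\mathcal{O}(\xb))\ge c\,\|\bm{w}\|_{[\tau_0]}^2,\qquad \tau_0=\ln\bigl(e\min\{K/s,\,n/K\}\bigr).
\end{equation*}
The bound also holds if recovery is replaced by either weaker property in Lemma~\ref{lem:cert}(a).
\end{theorem}
\begin{proof}
Suppose that a random $m\times n$ matrix succeeds on each element of $\mathcal{O}(\xb)$ with probability at least $1/2$. Some realization succeeds on at least half of the signed permutations. By Lemma~\ref{lem:cert}(a), its row space $L$ is admissible for $\bm{w}$.

We first record the trace bound. Let $\bm{w}'$ be a uniformly random signed permutation of $\bm{w}$, and let $\bm{v}\in L$ be a certificate of it, or $\bm{0}$ if there is none. Then
\begin{equation*}
K/2\le\E\ip{\bm{v}}{\bm{P}\bm{w}'}\le\sqrt{2n}\,\bigl(\E\|\bm{P}\bm{w}'\|_2^2\bigr)^{1/2}\le\sqrt{2Km},
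\end{equation*}
so $m\ge K/8$.

Put $M=\min\{K/s,n/K\}$. The nonzero entries of $\bm{w}$ have magnitude at least $1$, so $M\ge1$. Let $k=\lceil\tau_0/4\rceil$. Then $17^k\le17(eM)^{0.71}$ and $6^k\le6(eM)^{0.45}$. Hence there is an absolute constant $M_0\ge2$ such that
\begin{equation*}
8\cdot17^k\tau_0\le M\quad\text{and}\quad36\cdot6^k\le\sqrt{M}/4\qquad\text{whenever }M\ge M_0 .
\end{equation*}
By Lemma~\ref{lem:norm}(a), $\|\bm{w}\|_{[\tau_0]}^2\le\tau_0K$. The theorem therefore follows from the trace bound if $M<M_0$, and it is immediate if $m>\tau_0K$. In the remaining case, $8\cdot17^km\le MK\le n$ and $s\le K/M\le n/2$. Proposition~\ref{prop:core}, with the coefficients from Lemma~\ref{lem:norm}(c), gives
\begin{equation*}
\tfrac12\|\bm{w}\|_{[\tau_0]}\le248\sqrt{m}+\tfrac14\sqrt{K}\le248\sqrt{m}+\tfrac14\|\bm{w}\|_{[\tau_0]} .
\end{equation*}
Thus $\|\bm{w}\|_{[\tau_0]}\le992\sqrt{m}$.
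\end{proof}

\section{Construction of sensing matrices}\label{sec:design}
In this section we build a row space that approximates a sparse vector in $\ell_\infty$, as Lemma~\ref{lem:cert}(b) requires. A single large entry is handled by a standard incoherent matrix; see, e.g.,~\cite{nelson}.

\begin{lemma}\label{lem:weil}
Let $\varepsilon\in(0,1]$ and $a\ge n^{\varepsilon/2}$. There is a real matrix with at most $16a^2/\varepsilon^2$ rows and $n$ unit columns whose pairwise inner products are at most $1/a$ in absolute value.
\end{lemma}
\begin{proof}
Let $d=\lceil1/\varepsilon\rceil$, and choose a prime $p\in(d^2a^2,2d^2a^2]$. There are $p^d\ge n$ polynomials $f$ over $\mathbb{F}_p$ of degree at most $d$ with $f(0)=0$. Each gives a unit vector $p^{-1/2}(e^{2\pi\mathrm{i}f(t)/p})_{t\in\mathbb{F}_p}$. Weil's theorem~\cite{weil} states that $|\sum_te^{2\pi\mathrm{i}f(t)/p}|\le(\deg f-1)\sqrt{p}$ when $1\le\deg f<p$. So distinct vectors have inner product at most $d/\sqrt{p}\le1/a$ in modulus. Separating real and imaginary parts gives $2p\le16a^2/\varepsilon^2$ rows.
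\end{proof}

When several entries are treated at once, their errors add up. To prevent this, we confine each error to a random cell of coordinates, and postpone colliding entries to a later round. Hashing in rounds of decreasing size is used in combinatorial sparse recovery~\cite{gilbert}. Here the cells have unequal sizes, which obey the Kraft inequality for prefix codes~\cite{cover}.

\begin{proposition}\label{prop:hash}
Let $\varepsilon\in(0,1]$, let $\mathcal{D}$ be a finite set of nonnegative integers, and let $a_d\ge n^{\varepsilon/2}$ for $d\in\mathcal{D}$. There is a random matrix with at most $C\varepsilon^{-2}\sum_{d\in\mathcal{D}}2^da_d^2$ rows with the following property. Let $\bm{y}\in\R^n$ admit levels $d(i)\in\mathcal{D}$, $i\in\supp(\bm{y})$, such that
\begin{equation}\label{eq:kraft}
|y_i|\le a_{d(i)},\qquad\sum_{i\in\supp(\bm{y})}2^{-d(i)}\le1 .
\end{equation}
Then, with probability at least $1/2$, the row space contains a vector $\bm{v}$ with $\|\bm{v}-\bm{y}\|_\infty\le1/2$.
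\end{proposition}
\begin{proof}
In each round $t=0,1,\dots$, give every coordinate an independent uniform binary label of length $5+\max\mathcal{D}$. For each $d\in\mathcal{D}$ with $d+5-3t\ge0$, let $\bm{U}_{d,t}$ be the matrix of Lemma~\ref{lem:weil} for $a=2^{t+2}a_d$. For each binary word of length $d+5-3t$, take a copy of $\bm{U}_{d,t}$ and set to zero the columns whose label in round $t$ does not begin with that word. Stack all these blocks. The number of rows is at most
\begin{equation*}
\sum_{d\in\mathcal{D}}\sum_{t\ge0}2^{d+5-3t}\cdot16\varepsilon^{-2}4^{t+2}a_d^2=2^{14}\varepsilon^{-2}\sum_{d\in\mathcal{D}}2^da_d^2 .
\end{equation*}

Fix $\bm{y}$ and its levels, and let $S_0=\supp(\bm{y})$. Given $S_t$, put $\ell_t(i)=d(i)+5-3t$ and $X_t=\sum_{i\in S_t}2^{-\ell_t(i)}$. If $X_t>1/16$, abort, and set all later values of $X$ to zero. Otherwise $\ell_t(i)\ge4$ on $S_t$. In that case, let the cell $C_t(i)$ consist of the coordinates whose label in round $t$ shares its first $\ell_t(i)$ bits with that of $i$, and put
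\begin{equation*}
S_{t+1}=\{i\in S_t:\ i\in C_t(i')\text{ for some }i'\in S_t\setminus\{i\}\}.
\end{equation*}
Two cells of one round are nested or disjoint. Hence the cells of the indices in $S_t\setminus S_{t+1}$ are pairwise disjoint.

Conditionally on the earlier rounds, each $i\in S_t$ passes to $S_{t+1}$ with probability at most $X_t$. The conditional expectation of $X_{t+1}$ is thus at most $8X_t^2\le X_t/2$. Since $X_0\le1/32$, we get $\E X_t\le2^{-t}/32$. By Markov's inequality, the procedure aborts with probability at most $\sum_{t\ge1}16\cdot2^{-t}/32=1/2$.

Suppose that it does not abort. Since $\ell_t(i)\ge4$ on $S_t$, every $i\in S_0$ lies in $S_t\setminus S_{t+1}$ for exactly one $t$. Let $\bm{v}^{(i)}$ equal row $i$ of $\bm{U}_{d(i),t}^\top\bm{U}_{d(i),t}$ on $C_t(i)$, and zero elsewhere. This vector lies in the row space of one block. The error $y_i(\bm{v}^{(i)}-\bm{e}_i)$ is supported on $C_t(i)$, and its entries are bounded by $2^{-t-2}$. By disjointness, $\bm{v}=\sum_iy_i\bm{v}^{(i)}$ satisfies $\|\bm{v}-\bm{y}\|_\infty\le\sum_{t\ge0}2^{-t-2}=1/2$.
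\end{proof}

\section{Optimal number of measurements}\label{sec:opt}
This section matches the two bounds, first for $\mathcal{O}(\xb)$ and then for $\mathcal{B}_{s,R}$. We use the inequality $\ln(en)\le n^{\varepsilon}/\varepsilon$, valid for $\varepsilon\in(0,1]$.

\subsection{Signals with prescribed magnitudes}
\begin{theorem}\label{thm:orbit}
Let $\varepsilon\in(0,1]$, $\|\xb\|_0=s\ge1$, $\kappa(\xb)\ge0$, $\bm{w}=\bm{w}(\xb)$ and $K=\|\bm{w}\|_2^2$. If $sn^{\varepsilon}\le K\le n$ and $\tau=\ln(en/K)$, then
\begin{equation*}
c\,\varepsilon\,\|\bm{w}\|_{[\tau]}^2\le m^*(\mathcal{O}(\xb))\le C\varepsilon^{-2}\|\bm{w}\|_{[\tau]}^2 .
\end{equation*}
If moreover $K\le n^{1-\varepsilon}$, then $m^*(\mathcal{O}(\xb))\asymp_\varepsilon\|\bm{w}\|_{2,1}^2$.
\end{theorem}
\begin{proof}
Put $W=\|\bm{w}\|_{[\tau]}$, so that $K\le W^2\le\tau K$. Since $K/s\ge(n/K)^{\varepsilon}$, the parameter of Theorem~\ref{thm:lower} satisfies $\tau_0\ge\varepsilon\tau$. Thus $\|\bm{w}\|_{[\tau_0]}\ge\sqrt{\varepsilon}\,W$, which proves the lower bound.

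For the upper bound, write $\bm{u}=\bm{u}(\xb)$ and take an optimal decomposition of $\bm{w}$. Multiply its entries by $u_j/w_j\in[0,1]$ on the support, and by zero elsewhere. This gives $\bm{u}=\bm{y}+\bm{z}$ with $\|\bm{y}\|_0\le s$, $\|\bm{y}\|_{2,1}\le W$ and $\|\bm{z}\|_2^2\le W^2/\tau$.

To handle $\bm{y}$, define for $l\le s$
\begin{equation*}
\zeta_l=y_l^*+\frac{W}{\sqrt{s}},\qquad V=\sum_{l\le s}\frac{\zeta_l}{\sqrt{l}}\le3W,\qquad p_l=\frac{\zeta_l}{V\sqrt{l}},\qquad d_l=\Bigl\lceil\log_2\frac1{p_l}\Bigr\rceil .
\end{equation*}
Then $\zeta_l^2\ge K/s\ge n^{\varepsilon}$, the levels $d_l$ are nondecreasing, and $\sum_l2^{-d_l}\le\sum_lp_l=1$. Let $\mathcal{D}=\{d_1,\dots,d_s\}$. For $d\in\mathcal{D}$, let $l(d)$ be the first index of level $d$, and put $a_d=\zeta_{l(d)}$. Every signed permutation of $\bm{y}$ then satisfies \eqref{eq:kraft}. We have $a_d^2=V^2l(d)p_{l(d)}^2$ and $p_{l(d)}<2^{1-d}$, and $l\le l(d)$ implies $d_l\le d$. Therefore
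\begin{equation*}
\sum_{d\in\mathcal{D}}2^da_d^2\le4V^2\sum_{d\in\mathcal{D}}l(d)2^{-d}\le4V^2\sum_{l\le s}\sum_{d\ge d_l}2^{-d}\le8V^2\le72W^2 ,
\end{equation*}
and Proposition~\ref{prop:hash} uses at most $C\varepsilon^{-2}W^2$ rows.

To handle $\bm{z}$, append the matrix of Lemma~\ref{lem:kgg} with $N=\max\{s,W^2/\tau\}\le K$. Since $N\ge K/\tau$, we have $\ln(en/N)\le2\tau$. This matrix therefore has at most $C\max\{s\tau,W^2\}$ rows, and $s\tau\le sn^{\varepsilon}/\varepsilon\le W^2/\varepsilon$. By Lemma~\ref{lem:cert}(b), the stacked matrix recovers each element of $\mathcal{O}(\xb)$ with probability at least $1/2$.

Finally, if $K\le n^{1-\varepsilon}$, then $\tau\ge\varepsilon\ln(en)\ge\varepsilon H_s$, and Lemma~\ref{lem:norm}(b) gives $W\asymp_\varepsilon\|\bm{w}\|_{2,1}$.
\end{proof}

\begin{remark}
Suppose that $sn^{\varepsilon}\le K\le n^{1-\varepsilon}$ and that $\bar{x}_l^*$ is proportional to $l^{-p}$ for $l\le s$. Direct summation shows that $m^*(\mathcal{O}(\xb))$ has order $K$ for every fixed $p\ge0$ other than $1/2$. This includes flat signals. At $p=1/2$ the order is $K\ln(es)$.
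\end{remark}

\begin{remark}
A standard Gaussian matrix pays a logarithm for every profile, in line with~\cite{almt,bruer}. Here is a direct argument for $s\le n/2$ and $K\le n$. Let $\bm{z}=\bm{A}\bm{w}/\|\bm{A}\bm{w}\|_2$. Average the $m$ columns off the support that have the largest inner product with $\bm{z}$. The average is $\zeta\bm{z}+\bm{z}'$, where $\bm{z}'\perp\bm{z}$ and $\E\|\bm{z}'\|_2^2\le1$. If $n/m$ exceeds an absolute constant, then with probability greater than $1/2$,
\begin{equation*}
\zeta\ge\sqrt{\ln(n/m)},\qquad\|\bm{z}'\|_2\le4,\qquad\|\bm{A}\bm{w}\|_2\le4\sqrt{mK},\qquad\sigma_{\min}(\bm{A})\ge\sqrt{n}/2 .
\end{equation*}
On this event, a certificate $\bm{A}^\top\bm{f}$ has $\|\bm{f}\|_2\le3$, and so $1\ge\ip{\zeta\bm{z}+\bm{z}'}{\bm{f}}\ge\zeta K/\|\bm{A}\bm{w}\|_2-12$. Recovery with probability $1/2$ thus forces $m\ge K\ln(n/m)/52^2$. For flat signals with $sn^{\varepsilon}\le K\le n^{1-\varepsilon}$, Gaussian matrices are therefore suboptimal by a factor of order $\ln n$.
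\end{remark}

\subsection{Sparse signals of bounded norm}
\begin{theorem}\label{thm:ball}
Let $\kappa=\mu R-\alpha$ satisfy $1\le s\le\kappa^2\le n/4$. Then
\begin{equation*}
m^*(\mathcal{B}_{s,R})\ge c\,\kappa^2\ln\bigl(e\min\{s,n/\kappa^2\}\bigr).
\end{equation*}
If moreover $\kappa^2\ge n^{\varepsilon}$ with $\varepsilon\in(0,1]$, then
\begin{equation*}
m^*(\mathcal{B}_{s,R})\le C\varepsilon^{-2}\kappa^2\ln\bigl(e\min\{s,n/\kappa^2\}\bigr).
\end{equation*}
\end{theorem}
\begin{proof}
Since $\kappa\ge-\alpha>-1$, the assumption gives $\kappa\ge\sqrt{s}$. Let $s'=\min\{s,\lfloor\kappa\rfloor\}$, and define $\xb$ by $\bar{x}_l=R/\sqrt{lH_{s'}}$ for $l\le s'$ and $\bar{x}_l=0$ otherwise. Then $\|\xb\|_2=R$ and $\mathcal{O}(\xb)\subseteq\mathcal{B}_{s,R}$. The vector $\bm{w}=\bm{w}(\xb)$ and $K=\|\bm{w}\|_2^2$ satisfy
\begin{equation*}
\kappa^2\le K\le4\kappa^2\le n,\qquad\|\bm{w}\|_{2,1}\ge\kappa\sqrt{H_{s'}} .
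\end{equation*}
By Theorem~\ref{thm:lower} and Lemma~\ref{lem:norm}(b),
\begin{equation*}
m^*(\mathcal{B}_{s,R})\ge c\,\kappa^2\min\{H_{s'},\ \ln(eK/s'),\ \ln(en/K)\}.
\end{equation*}
Since $s'+1>\sqrt{s}$ and $K/s'\ge\kappa\ge\sqrt{s}$, the first two entries of the minimum are at least $\frac13\ln(es)$. The third is at least $\frac13\ln(en/\kappa^2)$. This proves the lower bound.

For the upper bound, note that $\bm{0}$ is always recovered, and that $\|\bm{u}(\xb)\|_2\le\kappa$ for every nonzero $\xb\in\mathcal{B}_{s,R}$. By Lemmas~\ref{lem:cert}(b) and~\ref{lem:kgg}, with $\bm{y}=\bm{0}$ and $N=\kappa^2$, one matrix with at most $C\kappa^2\ln(en/\kappa^2)$ rows recovers the whole class. It remains to prove the bound $C\varepsilon^{-2}\kappa^2\ln(es)$.

\textbf{Case 1: $s\ge\kappa$.} Then $n\le s^{2/\varepsilon}$, so $\ln(en/\kappa^2)\le(2/\varepsilon)\ln(es)$ and the same matrix suffices.

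\textbf{Case 2: $s<\kappa$.} Then $\kappa^2/s\ge n^{\varepsilon/2}$. Let $\mathcal{D}=\{0,1,\dots,\lceil\log_2(2s)\rceil\}$ and $a_d=2^{1-d/2}\kappa$, so that $a_d^2\ge\kappa^2/s$. Stack the matrix of Proposition~\ref{prop:hash}, with $\varepsilon/2$ in place of $\varepsilon$, and the matrix of Lemma~\ref{lem:kgg} with $N=s$. The number of rows is at most
\begin{equation*}
C\varepsilon^{-2}\kappa^2|\mathcal{D}|+Cs\ln(en)\le C'\varepsilon^{-2}\kappa^2\ln(es)
\end{equation*}
for an absolute constant $C'$. Let $\bm{u}=\bm{u}(\xb)$. If $\kappa(\xb)<0$, then $\|\bm{u}\|_2<1$, and Lemma~\ref{lem:cert}(b) applies with $\bm{y}=\bm{0}$. Otherwise take $\bm{y}=\bm{u}$ and $\bm{z}=\bm{0}$. For $i\in\supp(\bm{u})$, use the Shannon code lengths
\begin{equation*}
d(i)=\Bigl\lceil\log_2\frac1{p_i}\Bigr\rceil\in\mathcal{D},\qquad p_i=\frac12\Bigl(\frac{u_i^2}{\kappa^2}+\frac1s\Bigr).
\end{equation*}
Then $\sum_i2^{-d(i)}\le\sum_ip_i\le1$ and $a_{d(i)}^2>2\kappa^2p_i\ge u_i^2$. So \eqref{eq:kraft} holds, and $\xb$ is recovered with probability at least $1/2$.
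\end{proof}

\begin{remark}
Let $n^{\varepsilon}\le s\le\kappa^2\le n/4$. Theorem~\ref{thm:ball} and its proof give the order $\kappa^2\ln(en/\kappa^2)$, both for a random matrix and for a single matrix that recovers the whole class. In this range, $O(s\ln(en/s))$ rows force $\kappa=O(\sqrt{s})$, with a constant depending on $\varepsilon$. Hence no condition on $\bm{A}$ can improve the order of the amplitude restriction in~\cite{yu} at the usual sampling rate.
\end{remark}

\begin{remark}
The assumption $\kappa^2\ge n^{\varepsilon}$ cannot be dropped from the upper bound. Alon~\cite{alon} proved that an $N\times N$ matrix with unit diagonal and off-diagonal entries bounded by $\delta\in[1/(2\sqrt{N}),1/4)$ has rank at least $c\ln N/(\delta^2\ln(1/\delta))$. For $s=1$ and $4\le\kappa\le\sqrt{n}/2$, the certificates in an admissible subspace give such a matrix with $N\ge n/2$ and $\delta=1/(1+\kappa)$. Thus $m^*(\mathcal{B}_{1,R})\ge c\,\kappa^2\ln n/\ln\kappa$, which is not $O(\kappa^2)$ when $\kappa=n^{o(1)}$.
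\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the measurement cost of the quadratic term in DCEN at large amplitude, over all sensing designs. For $\max\{s,n^{\varepsilon}\}\le\kappa^2\le n/4$, the class of $s$-sparse signals of norm at most $R$ needs order $\kappa^2\ln(e\min\{s,n/\kappa^2\})$ noiseless measurements. For prescribed magnitudes with $sn^{\varepsilon}\le\|\bm{w}\|_2^2\le n^{1-\varepsilon}$, the order is $\|\bm{w}\|_{2,1}^2$. In these ranges the concave term shifts $\kappa$ by less than one and does not change either order.

Several questions remain. We do not determine the order for $\kappa\ll\sqrt{s}$ or for $\kappa=n^{o(1)}$. When $s=n^{o(1)}$, a logarithmic gap can also remain for a single matrix that must recover all of $\mathcal{B}_{s,R}$. The constants have not been optimized, and the behavior of the hashing design under noise is not analyzed.

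\end{document}
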